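# The Exact Convergence Exponent of Adversarial Training in Large Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adversarial training in zero-sum stochastic games, where one agent takes policy steps and the other replies with best responses. Wang and Klabjan proved that the training objective has no spurious local maxima. We ask how far training can nevertheless move downhill, and what this costs in large games. For statewise projected steps, we determine the exponent in both questions for every discount factor $\gamma\in(0,1)$. Let $\beta\in(0,1/2)$ solve
$$(1-2\beta)\,4^{\beta}=\gamma .$$
With a small step size $\eta$, the largest loss over $k$ rounds is $\eta k^{1-2\beta+o(1)}$. With the best monotone step sizes, the worst-case error after $T$ rounds is $T^{-\beta+o(1)}$. Here the number of states is unrestricted and the learner has polylogarithmically many actions. The lower bound holds for every iterate and every average of iterates, in games of polynomial size with unique best responses.

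## 1 Introduction

Policy optimization is attractive for large problems because, in a single-agent Markov decision process (MDP), its statewise versions converge at rates independent of the number of states [2, 3]. A natural extension to zero-sum games is adversarial training. The opponent computes a best response, the learner takes a policy step against it, and the two steps repeat.

Wang and Klabjan [1] use this scheme as the inner loop of an inverse reinforcement learning algorithm, on a game with 390,625 states. They justify it by proving that every local maximum of
$$F(f)=\min_g\frac1{N_s}\sum_{s\in\mathcal S}v^{f,g}(s)$$
is global. Their result guarantees that an ascent direction exists. The algorithm, however, takes a finite step against one reply, and it can overshoot into a region where another reply is better. One overshoot costs $O(\eta)$. Can these small losses add up?

We show that they can, and we find the exact power law. A falling value at one state lets the opponent sustain a longer fall at the preceding state, at the price of a factor $\gamma$. The balance between these effects gives the exponent $\beta$. Reaching error $\varepsilon$ then takes $\varepsilon^{-1/\beta+o(1)}$ rounds in the worst case.

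| $\gamma$ | $\to0$ | $0.5$ | $1/\sqrt2$ | $0.9$ (used in [1]) | $0.99$ | $\to1$ |
|---|---|---|---|---|---|---|
| $1/\beta$ | $\to2$ | $\approx2.9$ | $4$ | $\approx8.5$ | $\approx64$ | $\sim\frac{2-2\ln2}{1-\gamma}$ |

We make three contributions. First, we prove a last-iterate guarantee independent of the numbers of states and opponent actions, with no distribution mismatch coefficient. Second, we construct games that match its exponent for every $\gamma$ and every monotone step-size schedule. Lastly, the best response in these games is unique. Evaluating the gradient against all best responses, as suggested at the end of [1], therefore cannot improve the exponent.

Section 2 reviews related work and Section 3 fixes the model. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Related Work

Training against best responses was studied in extensive-form games by Lockhart et al. [4]. For stochastic games, Daskalakis et al. [5] analyze a two-timescale version. Wang et al. [6] give an $O(\varepsilon^{-4})$ bound for the closely related $s$-rectangular robust MDPs. The bounds in [5, 6] depend polynomially on the number of states and on a mismatch coefficient.

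The statewise update used here is the projected Q-ascent of Xiao [3], which has a size-independent $O(1/T)$ rate in MDPs. Li et al. [7] extend statewise methods to $(s,a)$-rectangular robust MDPs, where the adversary sees the learner's action. Wang et al. [8] state faster rates for the $s$-rectangular case using growing step sizes. In our model, Claim 6 below shows that a step of size at least one can leave a constant error even with a single decision state.

With one decision state, adversarial training is the projected subgradient method. Its last iterate loses only a logarithmic factor relative to $T^{-1/2}$ [9, 10], and decreasing step sizes remove that factor [11, 12]. Beretta et al. [13] determine the dependence on the dimension. Our results show that with many states the loss is a power of $T$, and that decreasing step sizes do not remove it.

We borrow two ideas from this literature. The moving reference point in Claim 3 is due to Zamani and Glineur [12]. Using one affine piece per round is a standard device for lower bounds [10, 12]. To our knowledge, the exponent $\beta$, the functional $J$ below, and the recursive construction matching it are new.

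## 3 Preliminaries

### 3.1 Zero-Sum Discounted Stochastic Game

We use the model of [1].

- **States and actions:** There are $N_s$ states. At each state the learner has at most $m$ actions and the opponent has finitely many.
- **Rewards:** The learner receives $R(s)$. We normalize $|R(s)|\le1-\gamma$, so all values lie in $[-1,1]$.
- **Transitions:** For mixed actions $x,y$, the row vector $P_s(x,y)$ is the distribution of the next state. It is bilinear in $(x,y)$.

The value $v^f$ guaranteed by a stationary strategy $f$ solves
$$v^f(s)=R(s)+\gamma\min_yP_s(f(s),y)\,v^f.$$
A best response attains this minimum at every state, and $F(f)$ is the average of $v^f$. There is an optimal strategy $f^*$ whose value satisfies $v^*\ge v^f$ for all $f$ [14].

### 3.2 Adversarial Training

Let $f_0$ be uniform. In round $t$, let $g_t$ be a best response to $f_t$, write $v_t=v^{f_t}$, and set
$$Q_t(s,a)=R(s)+\gamma P_s(a,g_t(s))\,v_t,\qquad f_{t+1}(s)=\Pi\big(f_t(s)+\eta_tQ_t(s)\big).$$
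Here $\Pi$ is the Euclidean projection onto the simplex and $\eta_t>0$.

This is an idealization of Algorithm 2 of [1] in the tabular representation of their Section 5.2. Responses and gradients are exact, and the visitation weight of each state is divided out of the gradient. Using advantages in place of $Q_t$ gives the same update, because $\Pi$ ignores constant shifts.

The function $(1-b)2^b$ decreases from $1$ to $0$ on $[0,1]$ and equals $\gamma$ at $b=2\beta$. Throughout, $c$ and $C$ denote positive constants depending only on $\gamma$ and a parameter $b$.

### 3.3 Basic Inequalities

Since $v_t(s)=\langle Q_t(s),f_t(s)\rangle$ and $g_t(s)$ is an available reply to any strategy $f$,
$$v^f(s)-v_t(s)\le\langle Q_t(s),f(s)-f_t(s)\rangle+\gamma P_s(f(s),g_t(s))(v^f-v_t).\tag{1}$$
For a constant step size $\eta$, nonexpansiveness of $\Pi$ gives, for every distribution $z$,
$$2\eta\langle Q_t(s),z-f_t(s)\rangle\le\|z-f_t(s)\|^2-\|z-f_{t+1}(s)\|^2+m\eta^2.\tag{2}$$
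It also gives $\|f_{t+1}(s)-f_t(s)\|_1\le m\eta$. By contraction,
$$\|v_{t+1}-v_t\|_\infty\le\rho:=m\eta/(1-\gamma).\tag{3}$$

## 4 Upper Bounds for Adversarial Training

**Proposition 1:** Let $0<b<2\beta$. For suitable $c,C$, the following hold in every game and for any choice of best responses.

1. If the step size is constant and $m^{3/2}\eta k^{1-b/2}(1+\ln k)\le c$, then for all $s,t$,
$$v_t(s)-v_{t+k}(s)\le Cm\eta k^{1-b}.$$
2. With $\eta=c\,m^{-3/2}T^{b/2-1}/(1+\ln T)$,
$$\|v^*-v_T\|_\infty\le Cm^{3/2}T^{-b/2}(1+\ln T)^2.$$

*Proof.* We bound all decreasingly weighted sums of past losses at once. A *weight sequence* is a finitely supported sequence $\mu_1\ge\mu_2\ge\dots\ge0$. Its length is the size of its support. Define
$$M_r=\mu_1+\dots+\mu_r,\qquad J(\mu)=\sum_{r:\mu_r>0}\mu_r^{1+b}M_r^{-b}.$$
The function $J$ is homogeneous of degree one.

**Claim 1:** If $\mu'\le\mu$ are weight sequences, then $J(\mu')\le J(\mu)$. In particular, $\mu_r\le J(\mu)r^{b-1}$.

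*Proof.* With $\theta_r=\mu_r/M_r\le1$,
$$\partial_rJ=(1+b)\theta_r^b-b\sum_{j\ge r}\theta_j^{1+b}.$$
The term $j=r$ is at most $\theta_r^b$. The remaining terms sum to at most $\mu_r^b\int_{M_r}^\infty y^{-1-b}dy=\theta_r^b/b$. Thus $\partial_rJ\ge0$ along the segment from $\mu'$ to $\mu$.

For the last statement, compare $\mu$ with the sequence consisting of $r$ copies of $\mu_r$. ∎

Given $\mu$, put $W_0=0$, $W_r=\sqrt{2M_r}$ and $w_r=W_r-W_{r-1}$. Since $w_r=2\mu_r/(W_r+W_{r-1})$, the sequence $w$ is a weight sequence of the same length, and
$$w_rW_r=\mu_r+w_r^2/2,\qquad w_r^2\le2\mu_r/r.\tag{4}$$
Write $w^{(u)}=(w_u,w_{u+1},\dots)$ and $\Lambda=2^{-b}/(1-b)$. The assumption $b<2\beta$ says that $\gamma\Lambda<1$.

**Claim 2:** We have $\sum_uw_uJ(w^{(u)})\le\Lambda\big(J(\mu)+2\sum_rw_r^2\big)$.

*Proof.* Comparison with an integral gives
$$\sum_uw_uJ(w^{(u)})=\sum_rw_r^{1+b}\sum_{u\le r}\frac{w_u}{(W_r-W_{u-1})^b}\le\sum_r\frac{w_r^{1+b}W_r^{1-b}}{1-b}.$$
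By (4), the right side equals $\Lambda\sum_r(\mu_r+w_r^2/2)^{1+b}M_r^{-b}$. Now apply the mean value theorem, using $w_r^2/2\le\mu_r\le M_r$. ∎

For $\mu$ of length at most $N$, define the weighted loss
$$L_{s,N}(\mu)=\sum_r\mu_r(v_{N-r}-v_{N-r+1})(s)=\sum_r(\mu_r-\mu_{r+1})(v_{N-r}-v_N)(s).\tag{5}$$
Let $\Gamma_k\ge0$ be the least constant such that $L_{s,N}(\mu)\le\Gamma_kJ(\mu)$ for all $s,N$ and all $\mu$ of length at most $\min(k,N)$. By (3), $\Gamma_k\le k\rho$. Taking weights equal to one shows that
$$v_t(s)-v_{t+l}(s)\le\Gamma_k\sum_{j=1}^lj^{-b}\qquad(l\le k).\tag{6}$$

Choose $\epsilon\in(0,1)$ with $\vartheta:=\gamma\Lambda(1+\epsilon)(1+2\epsilon)<1$. Then choose $\mu_*\in(0,1)$ with $2\sum_{r\ge1}\min(\mu_*,r^{b-1})/r\le\epsilon$, and put
$$C_*=\big(4+\mu_*^{-1/(1-b)}\big)/(1-\vartheta).$$

**Claim 3:** If $c$ is small enough, then $\Gamma_k\le C_*\rho$ for every $k$ allowed in part 1.

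*Proof.* We use induction on $k$, the case $k=1$ being clear. By the induction hypothesis and (3), no value falls by more than $D=2C_*\rho k^{1-b}/(1-b)$ within $k$ rounds. Fix $s$, $N$ and $\mu$ with $J(\mu)=1$.

We first modify $\mu$ twice. Cap its entries at $\mu_*$. By Claim 1 and (3), this changes $L_{s,N}$ by at most $\mu_*^{-1/(1-b)}\rho$.

Next, let $n\le\min(k,N)$ be the largest nonnegative integer with $v_{N-n}(s)\ge v_N(s)$, and replace $\mu$ by $(\mu-\mu_{n+1})_+$. This removes only nonpositive terms from the last sum in (5). The new $\mu$ has length at most $n$, and
$$J(\mu)\le1,\qquad\sum_rw_r^2\le\epsilon.$$

Write $x_r,y_r,q_r,V_r$ for $f_{N-r}(s),g_{N-r}(s),Q_{N-r}(s),v_{N-r}$. We show that the strategy at $s$ barely moves. For $u\le n$, inequality (1) gives
$$\langle q_u,x_n-x_u\rangle\ge V_0(s)-V_u(s)-\gamma D\ge-2D.$$
Summing (2) with $z=x_n$ yields $\|x_u-x_n\|^2\le k(4\eta D+m\eta^2)\le Cm\eta^2k^{2-b}$.

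Let $\underline x$ be the coordinatewise minimum of $x_0,\dots,x_n$. For small $c$, each vector $x_r-\underline x$ has total mass
$$\zeta\le Cm^{3/2}\eta k^{1-b/2}\le\epsilon/(1+\ln k).\tag{7}$$

For $u$ in the support of $w$, set $z_u=w_u^{-1}\sum_{r\ge u}(w_r-w_{r+1})x_r$. Then
$$w_u(z_u-x_u)=w_{u+1}(z_{u+1}-x_u),$$
where the right side is zero at the end of the support. Apply (2) in round $N-u$ with $z=z_u$, multiply by $w_u^2$, and sum. The distances telescope. With $\lambda_{ur}=w_u(w_r-w_{r+1})$, we obtain
$$\sum_{u\le r}\lambda_{ur}\langle q_u,x_r-x_u\rangle\le\rho.\tag{8}$$

By (1) and (3),
$$(V_r-V_{u-1})(s)\le\langle q_u,x_r-x_u\rangle+\gamma P_s(x_r,y_u)(V_r-V_{u-1})+2\rho.$$
Sum these inequalities with the weights $\lambda_{ur}$, whose total is $\sum_uw_u^2\le1$. By (4), the left side becomes
$$\sum_rw_rW_r(V_r-V_{r-1})(s)\ge L_{s,N}(\mu)-\rho.$$

In the transition term, split $x_r=\underline x+(x_r-\underline x)$. The vector $P_s(\underline x,y_u)$ is independent of $r$ and has mass at most one. For every state $s'$,
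$$\sum_{r\ge u}(w_r-w_{r+1})(V_r-V_{u-1})(s')=L_{s',N-u+1}(w^{(u)})\le\Gamma_kJ(w^{(u)}).$$
Thus the first part contributes at most $\gamma\Gamma_k\sum_uw_uJ(w^{(u)})$. By (6), Claim 1 and (7), the second part contributes at most
$$\gamma\zeta\Gamma_k\sum_uw_u\sum_jw^{(u)}_jj^{-b}\le\gamma\epsilon\Gamma_k\sum_uw_uJ(w^{(u)}).$$

Claim 2 and (8) now give $L_{s,N}(\mu)\le4\rho+\vartheta\Gamma_k$. Restoring the cost of capping and taking the supremum yields $\Gamma_k\le(1-\vartheta)C_*\rho+\vartheta\Gamma_k$. ∎

Part 1 follows from Claim 3 and (6).

For part 2, every fall up to round $T$ is at most $D=Cm\eta T^{1-b}$. Put $e_t=v^*-v_t\ge0$. For $t\le j\le t+k\le T$, we have $e_{t+k}-D\le e_j\le e_t+D$. Average (1) and (2) over $k$ rounds with $f=f^*$ and $z=f^*(s)$. This gives
$$\|e_{t+k}\|_\infty\le\gamma\|e_t\|_\infty+2D+m\eta+\frac1{\eta k}.$$
We may assume that $T$ is large. Apply this inequality to $h=\lceil\ln T/(1-\gamma)\rceil$ consecutive windows of length $\lfloor T/h\rfloor$ ending at $T$. Then
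$$\|e_T\|_\infty\le2/T+C\big(D+h/(\eta T)\big),$$
and substituting $\eta$ concludes the proof. ∎

## 5 Matching Lower Bounds

In this section, fix $b\in(2\beta,1)$, a sufficiently large $T$, and positive step sizes $\eta_0,\dots,\eta_T$. Put $\sigma=(\ln T)^{-3}$. Call a game *small* if it has at most $T^C$ states, with at most $C\ln T$ learner actions and $T+1$ opponent actions at each state.

### 5.1 Long Falls

**Proposition 2:** Let $k\ge C$ and $\eta k^{1-b/2}\le1$. Suppose that $\eta_{t_0},\dots,\eta_{t_0+k}$ lie in $[\eta/2,\eta]$. Then some small game has a state $s$ with
$$v_{t_0+1}(s)-v_{t_0+k}(s)\ge c\,\sigma\eta k^{1-b}.$$

*Proof.* Since $(1-b)2^b<\gamma$, we can fix $\delta\in(0,1/4)$ such that
$$(1+\delta)^2(1-b)2^b\le(1-3\delta)\gamma',\qquad\gamma':=(1-2\delta)\gamma.\tag{9}$$
Claims 4 and 5 construct the gradients that the learner will see. Claims 6 to 8 realize them in a game.

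For $0<U<X\le1$, define
$$S(U,X)=(1+b)X^{-b}(X-U)^{-b}-b\int_X^1Z^{-b}(Z-U)^{-1-b}\,dZ.$$
Kernels below are specified for $U\le X$ and extended symmetrically.

**Claim 4:** There is a positive semidefinite kernel $\kappa$ on $(0,1]^2$ such that, for $U<X$,
$$\tfrac{1-b}{4}X^{-2b}\le\kappa(U,X)+1+bX^{-2b}\le(1+\delta)(1-b)S(U,X).$$
On $U\le X$, it is a finite linear combination of the functions $X^{-2b}(U/X)^i$, $U^i$ and $X^i$ with $i\ge0$.

*Proof.* Let $\pi_i$ be the Taylor coefficients of $(1-z)^{-b}$. Thus $\pi_0=1$, $\pi_{i+1}=\pi_i(i+b)/(i+1)$ and $\pi_i\to0$. Termwise integration gives
$$S=\sum_{i\ge0}\big[A_iX^{-2b}(U/X)^i+B_iU^i\big],\qquad A_i=b\pi_i\frac{i+2b+1}{i+2b},\quad B_i=\pi_i\frac{i+b}{i+2b}.$$
The partial sum $S_N$ over $i\le N$ satisfies $X^{-2b}/2\le S_N\le S$.

For $i\ge1$, put
$$\chi_i=\frac{i+b}{b(i+1)(i+2b-1)},\qquad H_i(U,X)=X^{-2b}\big[(U/X)^i-(2b-1)\chi_i\big].$$
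With $y=\ln(X/U)$, we have
$$H_i=(UX)^{-b}\big[e^{-(i+b)|y|}-(2b-1)\chi_ie^{-b|y|}\big].$$
The Fourier transform of $e^{-a|y|}$ is $2a/(a^2+\omega^2)$. Hence the bracket has a nonnegative transform if $(2b-1)\chi_i\le b/(i+b)$. After clearing denominators, this condition reads $(1-b)^2b^2\le(1-b)^2(i+b)^2$, which holds.

So $H_i$ is positive semidefinite. The same is true of $\min(U,X)^i$, and therefore of
$$G=(1-b)\sum_{i=1}^N(A_iH_i+B_iU^i).$$

We next compute the row means of $G$. Direct integration gives
$$\int_0^1H_i(Y,Z)\,dZ=\chi_i-\frac{Y^i}{i+2b-1},\qquad\int_0^1\min(Y,Z)^i\,dZ=Y^i-\frac{iY^{i+1}}{i+1}.$$
Put $\tau_i=\pi_i(i+b)/(i+2b-1)$, so that $\tau_1=(1+b)/2$. The recursion for $\pi_i$ yields
$$(1-b)A_i\chi_i=\tau_i-\tau_{i+1},\qquad B_i-\frac{A_i}{i+2b-1}=\frac{i-1}{i}B_{i-1}.$$
The resulting sums telescope:
$$\bar G(Y):=\int_0^1G(Y,Z)\,dZ=\frac{1+b}2-\tau_{N+1}-(1-b)\frac{N}{N+1}B_NY^{N+1}.$$

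Set $\kappa(U,X)=G(U,X)-\bar G(U)-\bar G(X)+\int_0^1\bar G$. This amounts to subtracting the mean from the Gram vectors of $G$, whose norms $O(Y^{-b})$ are integrable. Hence $\kappa$ is positive semidefinite.

Finally, $b-(2b-1)\tau_1=(1-b)A_0$ and $1-\tau_1=(1-b)B_0$. Collecting terms gives
$$\kappa+1+bX^{-2b}=(1-b)S_N+o(1)X^{-2b},$$
uniformly as $N\to\infty$. A large fixed $N$ proves the claim. ∎

A *profile of length $n$* is a continuous concave function $\Phi$ on $[0,n]$ with $\Phi(0)=0$ and a continuous positive derivative on $(0,n]$. The function $\theta=\Phi'/\Phi$ is nonincreasing and satisfies $\theta(r)\le1/r$. Define
$$\ell_\Phi(r)=(1+b)\theta(r)^b-b\int_r^n\theta^{1+b},\qquad\Phi_p(x)=\sqrt{\Phi(p+x)}-\sqrt{\Phi(p)}.$$
For integers $1\le p<n$, the function $\Phi_p$ is a profile of length $n-p$. The loss rate $\ell_\Phi$ is the continuous counterpart of $\nabla J$, and $\Phi_p$ is the counterpart of $w^{(p)}$.

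**Claim 5:** Let $\Phi$ have length $n\le T$. Then $\ell_\Phi$ is nonincreasing and $0<\ell_\Phi(r)\le2r^{-b}$. There are vectors $\xi_1,\dots,\xi_n\in\mathbb R^d$, with $d\le C\ln T$ and $\|\xi_r\|^2\le Cr^{-b}$, such that for $p<r$,
$$-\frac1T\le\langle\xi_p,\xi_r\rangle+\ell_\Phi(r)\le(1-3\delta)\gamma'\ell_{\Phi_p}(r-p)+\frac1T.\tag{10}$$

*Proof.* Let $W=\sqrt\Phi$, and let $\nu$ be the measure with $\nu([r,n])=\Phi'(r)^b$. Inside integrals over $y$, write $U=W(p)/W(y)$ and $X=W(r)/W(y)$.

The logarithmic derivative of $\Phi_p$ at $r-p$ is $\Phi'(r)/[2W(r)(W(r)-W(p))]$. Using $W$ as the integration variable and applying Fubini's theorem gives
$$\ell_\Phi(r)=\int_{[r,n]}\frac{1+bX^{-2b}}{W(y)^{2b}}\,\nu(dy),\qquad\ell_{\Phi_p}(r-p)=2^{-b}\int_{[r,n]}\frac{S(U,X)}{W(y)^{2b}}\,\nu(dy).$$
The first formula proves the assertions about $\ell_\Phi$.

For $p\le r$, define
$$K(p,r)=\int_{[r,n]}W(y)^{-2b}\kappa(U,X)\,\nu(dy).$$
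This is a mixture of positive semidefinite kernels, each restricted to indices at most $y$. It satisfies $|K(p,r)|\le C\theta(r)^b$. For $p<r$, Claim 4 gives
$$\tfrac{1-b}4\theta(r)^b\le K(p,r)+\ell_\Phi(r)\le(1+\delta)(1-b)2^b\ell_{\Phi_p}(r-p).\tag{11}$$

It remains to reduce the rank. Put the indices with $\theta(r)^b\le T^{-2}$ in one final block. Group the others according to $\lfloor\ln\Phi(r)/\epsilon\rfloor$ and $\lfloor\ln\theta(r)/\epsilon\rfloor$, for a small constant $\epsilon$. Both quantities are monotone and $\Phi(n)\le n\Phi(1)$, so the blocks form $O(\ln T)$ intervals.

Let $\hat r$ be the last index in the block of $r$. We take $\xi_1,\dots,\xi_n$ to be Gram vectors of the matrix $K(\hat p,\hat r)$. Its rank is $O(\ln T)$ and its diagonal entries are at most $Cr^{-b}$.

If $r$ is in the final block, then $K(p,r)$ and $K(\hat p,\hat r)$ are both $O(T^{-2})$. Otherwise, rounding changes $U$ and $X$ by factors $e^{O(\epsilon)}$. By its form, $\kappa$ changes by $O(\epsilon)X^{-2b}$. Rounding also removes $\nu$-mass at most $2\epsilon\Phi'(r)^b$ from the integral. For small $\epsilon$, it follows that
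$$|K(\hat p,\hat r)-K(p,r)|\le\delta\tfrac{1-b}4\theta(r)^b+1/T.$$
Together with (9) and (11), this proves (10). ∎

We now describe how states are built. There are three absorbing states, with values $-1$, $0$ and $1$. Every other state has reward zero and leads only to states built earlier. Adding a state therefore does not affect training at older states.

Suppose an action pair reserves probability $p$ for the absorbing states. By splitting this probability, we can add any number in $[-\gamma p,\gamma p]$ to the pair's payoff. We call this number its *direct payoff*.

In Claims 6 and 8, the learner's actions are the $2d$ vectors $z_a=\pm e_i/\sqrt2$, and its *position* is $x=\sum_af(a|s)z_a$. Each opponent action has direct payoff $\langle q,z_a\rangle$ plus a constant, and its other transitions do not depend on $a$. We call $q$ the *slope* of that action.

Since $\sum_az_a=0$ and $\sum_az_az_a^\top=I$, a round with slope $q$ moves the position by at most $\eta_t\|q\|$. Starting from $x=0$, the update is exactly $x\mapsto x+\eta_tq$ as long as the resulting positions have norm at most $1/(2d)$. Indeed, $f(a|s)=1/(2d)+\langle x,z_a\rangle$ then remains a distribution.

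**Claim 6:** For $1\le u\le T$, there is a state $o_u$ with $|v_u(o_u)|\le\eta_{u-1}$ and
$$v_t(o_u)\ge v_u(o_u)+c\min(\eta_{u-1},1)\qquad(t<u).$$
If $\eta_{u-1}\le1$ and $\eta_u/\eta_{u-1}\in[1/2,2]$, this inequality also holds for $u<t\le T$.

*Proof.* Take $d=1$ and $H=\gamma\min(\eta_{u-1},1)/4$. Let $\lambda=3H/(4\eta_u)$ under the additional hypothesis, and $\lambda=\gamma/4$ otherwise. In both cases $3\gamma/32\le\lambda\le3\gamma/8$.

The opponent has three actions, all with direct payoffs only.

- The first has payoff $\iota x$, where $\iota>0$ is very small.
- The second has slope $-H/\eta_{u-1}$. It crosses the first just to the left of $\iota\sum_{j<u-1}\eta_j$.
- The third has slope $\lambda$. It crosses the first at $-H/2$.

The first action is the strict minimizer before round $u-1$. The second is the strict minimizer in round $u-1$, and it sends the position to $-H+O(\iota)$. The third is then the strict minimizer in round $u$.

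Under the additional hypothesis, the next position is $-H/4+O(\iota)$, and the first action is used through round $T$. As $\iota\to0$, the value in round $u$ tends to $-\lambda H/2$, while the other values under consideration tend to zero. ∎

Relabel the rounds so that $t_0=0$; earlier rounds receive negative indices. For a profile of length $n\le k$, define its planned value by
$$Y_\Phi(t)=\sigma\sum_{j=t}^{n-1}\eta_j\ell_\Phi(n+1-j)\qquad(1\le t\le n).$$
The next claim keeps the number of states polynomial.

**Claim 7:** For each $n\le k$, there are at most $T^C$ representative profiles such that every profile $\Phi$ of length $n$ has a representative $\Psi$ with
$$Y_\Psi\ge(1-3\delta)Y_\Phi-\sigma\eta.$$

*Proof.* At the lags $l'=\lceil(1+\delta)^i\rceil\le n-1$, record the integers
$$\big\lfloor\delta^{-1}\ln\big(1+Y_\Phi(n-l')/(\sigma\eta)\big)\big\rfloor.$$
They form a nondecreasing sequence of length $O(\ln T)$ with entries $O(\ln T)$. There are at most $T^C$ such sequences. Choose one profile for each sequence that occurs.

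For any lag $l\ge1$, some recorded lag satisfies $l'\le l\le(1+\delta)l'$. Since $\ell_\Phi$ is nonincreasing and the steps differ by at most a factor two, $Y_\Phi(n-l)\le(1+2\delta)Y_\Phi(n-l')$. Also,
$$Y_\Psi(n-l)\ge Y_\Psi(n-l')\ge e^{-\delta}Y_\Phi(n-l')-\sigma\eta.$$
These two inequalities prove the claim. ∎

**Claim 8:** There are constants $C_0,C_1$ with the following property. Put $E=C_1\sigma\eta$. For every representative $\Phi$ of length $n\le k$, we can add one state $s$ such that:

- (a) $Y_\Phi(t)-E\le v_t(s)\le Y_\Phi(t)$ for $1\le t\le n$;
- (b) $v_t(s)$ is nondecreasing for $n\le t\le k$;
- (c) $v_t(s)\ge v_1(s)$ for $t\le0$;
- (d) $|v_{t+1}(s)-v_t(s)|\le C_0\sigma\eta$ for $1\le t<k$.

*Proof.* We use induction on $n$. We first plan a run and then choose opponent actions that enforce it.

Write $Y=Y_\Phi$. For $1\le u\le n$, put
$$r_u=n+1-u,\qquad q_u=\sqrt\sigma\,\xi_{r_u},\qquad x_u=\sum_{j=1}^{u-1}\eta_jq_j.$$
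By Claim 5, $\|x_u\|\le C\sqrt\sigma\,\eta k^{1-b/2}\le1/(2d)$. Thus these slopes produce exactly these positions.

For $u\ge2$, let $s_u$ be the state already built for the representative of $\Phi_{r_u}$, which has length $u-1$. Let $s_0=s_1$ be the absorbing state of value zero. Define
$$\psi^u_t(x)=Y(u)+\langle q_u,x-x_u\rangle+\gamma'\big(v_t(s_u)-v_u(s_u)\big)\qquad(1\le u\le n),$$
together with $\psi^0_t(x)=Y(1)$ and $h_t=\min_{0\le u\le n}\psi^u_t$.

Suppose first that $1\le t<u\le n$. Properties (a) and (d) for $s_u$, Claim 7, and the bound $\ell_{\Phi_{r_u}}(1)\le2$ give
$$v_t(s_u)-v_u(s_u)\ge(1-3\delta)\sigma\sum_{j=t}^{u-1}\eta_j\ell_{\Phi_{r_u}}(r_j-r_u)-E-(C_0+3)\sigma\eta.$$
On the other hand,
$$Y(u)-Y(t)+\langle q_u,x_t-x_u\rangle=-\sigma\sum_{j=t}^{u-1}\eta_j\big[\ell_\Phi(r_j)+\langle\xi_{r_u},\xi_{r_j}\rangle\big].$$
The upper bound in (10) therefore implies
$$\psi^u_t(x_t)\ge Y(t)-\gamma E-(C_0+4)\sigma\eta.$$

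Suppose next that $1\le u<t\le n$. By (b), the monotonicity of $\ell_\Phi$ and the lower bound in (10),
$$\psi^u_t(x_t)-Y(t)\ge\sigma\sum_{j=u}^{t-1}\eta_j\big[\ell_\Phi(r_u)+\langle\xi_{r_j},\xi_{r_u}\rangle\big]\ge-\sigma\eta.$$
Taking $C_1\ge(C_0+4)/(1-\gamma)$, we conclude that
$$Y(t)-E\le h_t(x_t)\le\psi^t_t(x_t)=Y(t)\qquad(1\le t\le n).\tag{12}$$

For $1\le t<n$, put $\bar\psi^t=\psi^t$. For $n\le t\le k$, continue the planned run by letting $f_{t+1}(s)$ maximize
$$h_t(x(p))-\|p-f_t(s)\|^2/(2\eta_t)$$
over distributions $p$, where $x(p)$ is the position of $p$. By the optimality conditions, this is a projected step using the slope of some convex combination $\bar\psi^t$ of the pieces active at $x_{t+1}$.

Comparing with $p=f_t(s)$ shows that $h_t(x_{t+1})\ge h_t(x_t)$. By (b) for the earlier states, $h_{t+1}\ge h_t$ for $n\le t<k$. Hence $h_t(x_t)$ is nondecreasing on $[n,k]$.

All slopes have norm $O(\sqrt\sigma)$, so one move changes any piece by $O(\sigma\eta)$. Including the change of the successor values, we get
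$$|h_{t+1}(x_{t+1})-h_t(x_t)|\le C\sigma\eta+\gamma C_0\sigma\eta.$$
Choose $C_0=C/(1-\gamma)$. After enlarging $C_1$, we also have
$$e_t:=\bar\psi^t_t(x_t)-h_t(x_t)\in[0,E]\qquad(1\le t\le k).$$
For $t<n$ this is (12). For $t\ge n$ it follows from $\bar\psi^t_t(x_{t+1})=h_t(x_{t+1})$.

We now enforce the plan. Opponent action $0$ has the constant payoff $Y(1)+E$. For $1\le u\le k$, the payoff of action $u$ in round $t$ is
$$\bar\psi^u_t(x)-e_u+\gamma\delta\big(v_t(o_u)-v_u(o_u)\big).\tag{13}$$
To realize (13), move with probability $1-2\delta$ to a state $s_i$, chosen with the weights defining $\bar\psi^u$. Move to $o_u$ with probability $\delta$. The remaining terms of (13) do not depend on $t$, and their size is at most $C\sqrt\sigma+\gamma\delta\eta<\gamma\delta$. They can therefore be supplied as a direct payoff.

In a round $t\in[1,k]$, at position $x_t$, action $t$ pays exactly $h_t(x_t)$. By Claim 6, every other action $u\ge1$ pays at least $h_t(x_t)-E+c\eta$. This is strictly larger, because $E/\eta=C_1\sigma\to0$. Action $0$ also pays strictly more, since $h_t\le Y(1)$.

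In a round $t\le0$, at position $0$, property (c) and (12) show that every action $u\ge1$ pays at least $Y(1)-2E+c\eta$. Thus action $0$ is the strict minimizer and the learner does not move.

The actual run consequently follows the plan. Its value is $Y(1)+E$ for $t\le0$ and $h_t(x_t)$ for $1\le t\le k$. This gives (a) to (d). ∎

Finally, take $\Phi(r)=r$ on $[0,k]$. Then $\ell_\Phi(r)=br^{-b}+k^{-b}$, so
$$Y_\Phi(1)\ge\sigma\eta(k-1)k^{-b}/2.$$
By Claims 7 and 8, the value at its representative state falls by at least $(1-3\delta)Y_\Phi(1)-(C_1+1)\sigma\eta$. For $k\ge C$, this proves the proposition. ∎

### 5.2 Slow Convergence

**Proposition 3:** Suppose that the step sizes are nonincreasing or nondecreasing. Then there is a small game in which each of $f_0,\dots,f_T$ has a unique best response, and
$$\max F-F(f)\ge c\,T^{-b/2}(\ln T)^{-3}$$
for every $f$ in the convex hull of $f_0,\dots,f_T$.

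*Proof.* Call a round $j$ *$\epsilon$-bad* if some state in a small game built as above has $v^*-v_j\ge\epsilon$. For $\epsilon\le\gamma/2$, round $0$ is bad, as witnessed by a state with $d=1$ and the single payoff $\gamma x$.

**Claim 9:** Let $\epsilon\le\gamma/2$. Suppose that the rounds $j<t$ that are not $\epsilon$-bad have total step size at most $1/\epsilon$. Then some small game has a state at which every convex combination of $f_0,\dots,f_t$ has error at least $\gamma^2\epsilon/16$.

*Proof.* Take the union of the games witnessing the bad rounds $j$, with witness states $s_j$. Add a *hub* at which only the opponent has a choice. Its action $j$ moves to $s_j$ with probability $1/2$ and has direct payoff $-\gamma v^*(s_j)/2$. The optimal value of the hub is zero. In every bad round, its current value is at most $-\gamma\epsilon/2$.

Add a *gate* at which only the learner has a choice. One action enters the hub. The other exits with direct payoff $-\gamma^2\epsilon/4$. Entering is optimal, but its probability does not increase in a bad round. In any other round $j$, it increases by at most $\eta_j\gamma^2\epsilon/8$.

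The probability of exiting therefore stays at least $3/8$. Any strategy that exits with probability at least $1/4$ has the stated error. ∎

Put $\epsilon=c\sigma T^{-b/2}$ with $c$ small. By Claim 6, every round $j\ge1$ with $\eta_{j-1}>T^{-b/2}$ is $\epsilon$-bad.

Divide the smaller steps into classes $(\eta/2,\eta]$, where $\eta=2^{-i}T^{-b/2}\ge T^{b/2-1}$. By monotonicity, each class occupies an interval of rounds. For a given class, put $k=\lfloor\eta^{-2/(2-b)}\rfloor$. Then
$$C\le k\le T,\qquad\eta k^{1-b}\ge\tfrac12T^{-b/2},\qquad\eta k\le T^{b/2}.$$
By Proposition 2, all but the first $k$ rounds of the class are $\epsilon$-bad. The steps below all classes sum to at most $T^{b/2}$. Thus the rounds with $\eta_j\le T^{-b/2}$ that are not bad have total step size
$$O(T^{b/2}\ln T)\le1/\epsilon.$$

Now fix $t\le T$. If $t=0$ or $\eta_{t-1}>T^{-b/2}$, then $t$ is $\epsilon$-bad. Otherwise, any $j<t$ with $\eta_j>T^{-b/2}$ forces the schedule to be nonincreasing, so $j$ is itself bad. Claim 9 then applies.

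In either case, $t$ is $\epsilon'$-bad with $\epsilon'=\gamma^2\epsilon/16$. Apply Claim 9 once more, with $\epsilon'$ and $t=T$. Add copies of the resulting gate until they make up half of all states. This gives the bound on $F$.

It remains to remove ties. At the states of Claims 6 and 8, the minimizing action is strict in every round that we used. Small changes to the constant terms of direct payoffs preserve those actions and change the relevant values only slightly. The inequalities in Claim 9 leave room for these changes.

Wherever the opponent has a choice, the learner's trajectory is determined by the sequence of slopes. There are finitely many such trajectories, and they do not depend on the constant terms. Process the states in their order of construction. At each state, a tie confines the constant terms to one of finitely many hyperplanes, which an arbitrarily small perturbation avoids. ∎

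Let $b$ tend to $2\beta$ from below in Proposition 1 and from above in Propositions 2 and 3. Over games with at most $(\ln T)^2$ learner actions, the worst-case error under the best monotone schedule is $T^{-\beta+o(1)}$. Likewise, for a constant step $\eta\le1/k$ and at most $(\ln k)^2$ learner actions, the largest loss over $k$ rounds is $\eta k^{1-2\beta+o(1)}$.

## 6 Conclusion and Future Work

The absence of spurious local maxima does not prevent adversarial training from losing value over long periods. For statewise projected steps, these losses determine the convergence exponent through $(1-2\beta)4^\beta=\gamma$. Averaging, selecting the best iterate, decreasing the step size, and consulting all exact best responses cannot improve it. Since the hard games have polynomial size, allowing polylogarithmic dependence on the number of states does not improve it either.

The lower bound concerns this training scheme; other methods, such as value iteration, are faster. We have not determined the exponent for adaptive or irregular step sizes, or for a fixed number of learner actions. The analysis also leaves open the sampled neural PPO implementation of [1].
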